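# On the Number of Negative Examples Needed to Learn Recursively Enumerable Languages from Good Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study identification in the limit from *good examples*. A teacher computes finitely many labelled examples from a grammar, and the learner has to succeed on every correct finite sample containing them. We determine how many of these examples have to be negative.

The main result is that exactly two negative examples are needed for the class of all recursively enumerable languages. There is a numbering of this class in which every grammar effectively yields good examples of which at most two are negative. No numbering does so with one. The second negative example is due to computability alone. One suffices when the grammars and their examples may be listed with the help of the halting problem, and also when the language of all strings need not be learned.

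Consequently, for class comprising learning, the hierarchy given by the number of negative examples has exactly three levels. For class preserving learning we show that it is infinite. Finally, for classes that are behaviourally correctly learnable from text, one negative example is always sufficient and sometimes necessary.

*Keywords:* Inductive Inference, Computational Learning Theory, Good Examples, Negative Data.

## 1 Introduction

In Gold's model [5], a machine reads an enumeration of a language and has to converge to a grammar for it. Positive data never refute a conjecture that is too large. For this reason, no class containing all finite languages and one infinite language can be learned from such data. A teacher can help by pointing out strings that do not belong to the language. It is natural to ask how many such corrections are needed.

The model of good examples makes this question precise. It was introduced by Freivalds, Kinber and Wiehagen [3] for functions, and carried over to recursive languages by Lange, Nessel and Wiehagen [10]. The teacher is an algorithm that maps each grammar of a hypothesis space to a finite sample. The learner must succeed even if arbitrary correct examples are added. Learning is *class preserving* if the hypothesis space describes exactly the languages to be learned, and *class comprising* if it may describe others as well.

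Jain, Lange and Nessel [7] developed this theory for recursively enumerable (r.e.) languages, and their paper is the closest earlier work. They showed that classes learnable in Gold's sense need no negative good examples. They also showed that the class of all r.e. languages other than $\mathbb N$ is learnable from good examples. That construction puts no bound on the number of negative examples, and it disposes of an unsuitable grammar by turning it into a grammar for the omitted language. They asked whether behaviourally correct learning from text, or from informant, can always be simulated with good examples of the same kind.

Small amounts of selected negative data were studied by Motoki [11] and by Baliga, Case and Jain [1]. There the learner also receives the whole language, and the negative data need not be computable from a grammar. The superset requirement is also used by Goldman and Mathias [6]. Its combinatorial content is the non-clashing condition of Kirkpatrick, Simon and Zilles [8].

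We prove that all r.e. languages can be learned class preservingly with two negative good examples per grammar (Theorem 5), and that one does not suffice in any hypothesis space (Theorem 3). Classes that are behaviourally correctly learnable from text need at most one negative example (Theorem 2), and some of them do need one (Theorem 1). As a by-product, the two questions above are answered, negatively for text and positively for informant. For class preserving learning of arbitrary classes, every additional negative example increases the learning power (Theorem 4).

Theorem 5 takes most of the work. Every grammar describes a target, so no grammar can be disposed of. Moreover, the finite languages left behind by abandoned grammars must themselves be taught, as must all their subsets, with two negative examples each. The idea of reusing abandoned grammars for finite sets goes back to Friedberg [4], and the approximation by stages is of the usual finite injury kind [12].

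## 2 Preliminaries

Recursion theoretic notation follows [12]. Intervals are intervals of $\mathbb N=\{0,1,\dots\}$, the symbol $\subset$ denotes proper inclusion, and $\langle\cdot,\cdot\rangle$ is a computable coding of pairs and tuples.

A *numbering* $\psi$ is a uniformly r.e. sequence $W^\psi_0,W^\psi_1,\dots$ of sets, and $\mathcal L_\psi$ is the class of these sets. Such classes are called *indexable*. We fix an acceptable numbering $W_0,W_1,\dots$ of the class $\mathcal E$ of all r.e. languages. The part of $W_e$ enumerated in $s$ steps is $W_{e,s}\subseteq[0,s)$. We also fix an effective list of all pairs $(\psi,F)$ consisting of a numbering and a partial recursive map from $\mathbb N$ to canonically given finite sets.

For a binary string $\sigma$, let $\sigma^+$ be the set of positions holding a 1. The other positions below $|\sigma|$ are the *zeros* of $\sigma$. We write $\sigma[m]$ for the prefix of length $m$. For a set $S$, we write $S[m]$ for the first $m$ bits of its characteristic sequence.

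A *text* for $L$ is a sequence listing exactly the elements of $L$, possibly with pauses. An indexable class belongs to *TxtBc* [2] if some machine, on every text for every member, almost always outputs a grammar for that member. *TxtEx* [5] requires in addition that the outputs converge. *InfBc* is defined like *TxtBc*, with presentations of the characteristic function in place of texts.

## 3 Language learning from good examples

A *sample* is a finite sequence of labelled numbers. A language is *consistent* with it if all labels are correct for that language.

**Definition 1** (cf. [7]). An indexable class $\mathcal L$ belongs to $\mathit{CInfGEx}^k$ iff there are a numbering $\psi$ with $\mathcal L\subseteq\mathcal L_\psi$, recursive maps $G_p,G_n$ from $\mathbb N$ to finite sets, and a machine $M$ such that, whenever $W_i^\psi\in\mathcal L$:

(a) $G_p(i)\subseteq W^\psi_i$, $G_n(i)\cap W^\psi_i=\emptyset$ and $\mathrm{card}(G_n(i))\le k$;

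(b) if $\tau$ is a sample consistent with $W^\psi_i$ that contains all of $G_p(i)\cup G_n(i)$, then $M(\tau,0),M(\tau,1),\dots$ converges to a $\psi$-index for $W_i^\psi$.

$\mathit{PInfGEx}^k$ is defined by requiring $\mathcal L=\mathcal L_\psi$. Omitting $k$ removes the bound.

A learner may ignore negative data, and it may be run on samples containing none. Hence $\mathit{CInfGEx}^0$ is the type $\mathit{CTxtGEx}$ of learning from good text examples.

We say that $L$ *fits* the index $i$ if $G_p(i)\subseteq L$ and $G_n(i)\cap L=\emptyset$. Indices $i$ and $j$ *clash* if $W_i^\psi\ne W_j^\psi$, $W_i^\psi$ fits $j$, and $W_j^\psi$ fits $i$. The following lemma is essentially known, cf. [7,8].

**Lemma 1.** (a) *In the situation of Definition 1, no two indices of members of $\mathcal L$ clash. In particular, if $G_p(i)\subseteq W_j^\psi\subset W_i^\psi$ and both languages are in $\mathcal L$, then $G_n(j)$ meets $W_i^\psi$.*

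(b) *Suppose $G_p,G_n$ are recursive, every $W_i^\psi$ fits $i$, every $G_n(i)$ has at most $k$ elements, and no two indices clash. Then $\mathcal L_\psi\in\mathit{PInfGEx}^k$.*

**Proof.** (a) On the union of the good examples of two clashing indices, $M$ would have to identify both languages.

(b) Let $M$ converge to the least $j$ whose good examples occur, with their labels, in $\tau$ and whose language is consistent with $\tau$. This condition is decidable in the limit, and the index $i$ of the target satisfies it. The languages of $i$ and $j$ fit each other's indices, so they are equal. □

## 4 Results on learning from good text examples

It is shown in [7] that $\mathit{TxtEx}\subseteq\mathit{CTxtGEx}$. This does not extend to behaviourally correct learning.

**Theorem 1.** $\mathit{TxtBc}\not\subseteq\mathit{CTxtGEx}$.

**Proof.** Let $(\psi,F)$ be the $e$-th pair and $C_e=\{\langle e,x\rangle\mid x\in\mathbb N\}$. Call $i$ a *candidate* if $F(i)$ is defined and
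$$F(i)\cup\{\langle e,0\rangle\}\subset W_i^\psi\cap C_e .$$
Enumerate the candidates effectively. A candidate $i$ *leaves* if $W_i^\psi\not\subseteq C_e$. It is *reached* once it has been enumerated and all earlier candidates have been seen to leave.

For a reached candidate $i$, let $A_i=F(i)\cup\{\langle e,0\rangle\}$ and $B_i=W_i^\psi\cap C_e$, except that both sets are extended to $C_e$ if $i$ leaves. Let $\mathcal L$ consist of all the sets $C_e,A_i,B_i$, for all $e$. This class is indexable.

Suppose $(\psi,F)$ provides good text examples for $\mathcal L$. An index for $C_e$ is a candidate that never leaves. So some reached candidate $i$ never leaves. Then $F(i)\subseteq A_i\subset B_i=W_i^\psi$, contrary to Lemma 1(a).

A *TxtBc*-learner reads off $e$ from its data. After $n$ data, let $i$ be the last candidate reached within $n$ steps. If there is none, it conjectures $C_e$. If all data lie in $F(i)\cup\{\langle e,0\rangle\}$, it conjectures $A_i$. Otherwise let $p$ be the first position of the input holding a number not enumerated into $B_i$ within $n$ steps, with $p=n$ if there is none. Let $q$ be least such that $\langle e,q\rangle$ has not appeared. The learner conjectures $B_i$ if $p>q$, and $C_e$ otherwise.

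If every reached candidate leaves, the target and all conjectures equal $C_e$. Otherwise $i$ stabilizes on a candidate that never leaves, and $A_i$ is clearly learned. For the targets $B_i$ and $C_e$, the last rule eventually applies. If these two sets are equal, both conjectures are correct. If they differ, then on a text for $B_i$ the number $q$ is bounded and $p\to\infty$, while on a text for $C_e$ the number $p$ is bounded and $q\to\infty$. □

## 5 Results on learning from good informant examples

### 5.1 One negative example

We first reduce the number of negative examples in Lemmas 3 and 4 of [7] to one. The spoiling of grammars at the end of the proof is taken from there. The descending chain of rivals resembles the critical languages of Kleinberg and Mullainathan [9].

**Theorem 2.** *Let $\mathcal L$ be indexable. If $\mathbb N\notin\mathcal L$, or if $\mathcal L$ contains only finitely many sets $[0,m)$, then $\mathcal L\in\mathit{CInfGEx}^1$. In particular, $\mathit{TxtBc}\subseteq\mathit{CInfGEx}^1$.*

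**Proof.** Using the halting problem as an oracle, we list triples $(P_m,Q_m,L_m)$. They consist of positive examples, at most one negative example, and a language given by a grammar.

At step $y$, call $e\le y$ *eligible* if $W_e\cap[0,y]$ differs from $L_m\cap[0,y]$ for all $m$ listed so far. Take the least eligible $e$, if any, and put $D=W_e\cap[0,y]$. A *rival* of $D$ is a listed $m$ with $P_m\subseteq D\subseteq L_m$. The new triple has positive examples $D$. Its language is the intersection of $W_e$ with the languages of all rivals.

If $m<m'$ are both rivals, then $P_m\subseteq P_{m'}\subseteq L_m$. So $m$ was a rival when $m'$ was listed, and $L_{m'}\subseteq L_m$. If there are rivals, take the last one, $m$, and choose the negative example from $(L_m\cap[0,y])\setminus D$. This set is nonempty by eligibility, and the chosen number lies in the language of every rival. An earlier triple could clash with the new one only if it were a rival. Hence no two triples clash.

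We show by induction on $e$ that $L=W_e$ is listed. Let $m$ be listed at step $y'$ and be a rival of $L\cap[0,y]$ for some $y>y'$. Then $P_m=L\cap[0,y']$, so $m$ was listed on behalf of a number at most $e$. The same applies to the rivals of $P_m$. By induction on $m$, the set $L_m$ is therefore one of the finitely many intersections of sets among $W_0,\dots,W_e$.

It follows that, for large $y$, the language of every rival of $L\cap[0,y]$ contains $L$, and $e$ is eligible unless $L$ is already listed. Smaller numbers are eventually ineligible, since their languages are listed. So $L$ is listed too.

Now approximate the list recursively. The index $\langle m,s\rangle$ of $\psi$ takes its good examples and its language from the guess for the $m$-th triple at time $s$. If this guess ever changes, the language is turned into $\mathbb N$, or into a long initial segment outside $\mathcal L$. Thus every index of a member of $\mathcal L$ carries a correct triple. The learner finds in the limit the least suitable $m$, as in Lemma 1(b), and the least $s$ from which the guess for $m$ is constant.

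Every class in *TxtBc* satisfies the hypothesis, as noted in the proof of Theorem 12 of [7]. □

Thus one negative example suffices for $\mathcal E\setminus\{\mathbb N\}$. Adding the missing language changes the answer.

**Theorem 3.** $\mathcal E\notin\mathit{CInfGEx}^1$.

**Proof.** Suppose $\psi,G_p,G_n$ witness the contrary, and write $L_i=W_i^\psi$. Lemma 1(a) applies to all indices.

*Claim.* If $G_p(i)\cup G_p(j)\subseteq L_i\cap L_j$, then $L_i$ and $L_j$ are comparable under inclusion.

Otherwise $L_i\cap L_j$ is a proper subset of both. The single negative example of an index for $L_i\cap L_j$ would then lie both in $L_i$ and in $L_j$, which is absurd.

We define a recursive set $A$ by finite extensions of its characteristic sequence. At step $i$, extend the current string by ones to a longer string $\sigma$ with $G_p(i)\subseteq[0,|\sigma|)$. If $G_p(i)\not\subseteq\sigma^+$, then $A\neq L_i$ is already ensured.

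Otherwise let $R$ be the set of zeros of $\sigma$. Search for $j$ and $y,z\ge|\sigma|$ such that
$$G_n(j)=\{y\},\qquad G_p(j)\cap(R\cup\{z\})=\emptyset,\qquad G_p(i)\cup\{z\}\subseteq L_j .$$
These conditions are r.e., and they can be met. Take an index $m$ for $\mathbb N\setminus R$ and a number $y\ge|\sigma|$ outside $G_p(m)$. By Lemma 1(a), an index $j$ for $\mathbb N\setminus(R\cup\{y\})$ has $G_n(j)=\{y\}$, and any large $z$ will do.

Extend $\sigma$ so that $G_p(j)\cup\{y\}\subseteq A$ and $z\notin A$. Then $A$ and $L_j$ are incomparable, and both contain $G_p(i)\cup G_p(j)$. By the claim, $A\neq L_i$. So $A$ has no $\psi$-index, a contradiction. □

For class preserving learning of arbitrary classes, no constant bound is possible. The diagonalization follows the pattern of Theorem 2 of [7].

**Theorem 4.** $\mathit{PInfGEx}^k\subset\mathit{PInfGEx}^{k+1}$ *for every $k$.*

**Proof.** Let $(\psi,F)$ be the $e$-th pair. For $r\le k$ put $a_r=\langle e,2r\rangle$ and $p_r=\langle e,2r+1\rangle$, and start a language $B_r=\{a_r\}$.

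1. Wait for indices $j_0,\dots,j_k$ such that $a_r\in W^\psi_{j_r}$ and $F(j_r)$ is defined and contained in $\{a_r\}$. Then add $p_r$ to $B_r$, for each $r$.
2. Wait until $p_r\in W_{j_r}^\psi$ for all $r$. Then add the elements of $D=\{a_0,\dots,a_k\}$ to every $B_r$, and make $D$ a further language.

Let $\mathcal L$ consist of these languages, for all $e$. Give $B_r$ the positive example $a_r$ and the negative examples $p_{r'}$ with $r'\ne r$. Give $D$ all $a_r$ as positive and all $p_r$ as negative examples. There is no clash, so $\mathcal L\in\mathit{PInfGEx}^{k+1}$.

If $\mathcal L$ is learned class preservingly with $\psi$ and $G_p=F$, then both waits end, and $W_{j_r}^\psi=D\cup\{p_r\}$. By Lemma 1(a), an index for $D$ has all $k+1$ numbers $p_r$ as negative examples. □

### 5.2 Two negative examples

**Theorem 5.** $\mathcal E\in\mathit{PInfGEx}^2$.

The proof has two parts. Lemma 2 uses complete membership information to refine a family of hypotheses step by step. Each new hypothesis lies inside the one it replaces and has the same negative examples, so a refinement can be undone by enumerating more elements. The second part runs this process on finite approximations and takes care of the finite languages.

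Let $\mathbf U=(U_0,U_1,\dots)$ range over arbitrary sequences of subsets of $\mathbb N$. An *item* $\alpha$ consists of a finite set $P_\alpha$, a two-element set $Q_\alpha$, and a description of a set $L_\alpha(\mathbf U)$. There are two kinds.

- For each two-element set $Q$ there is one *default item*, with $P_\alpha=\emptyset$, $Q_\alpha=Q$ and $L_\alpha(\mathbf U)=\mathbb N\setminus Q$.
- A *proper item* is described by a string $\sigma$ and a finite set $E$. Here $P_\alpha\subseteq\sigma^+$, the set $Q_\alpha$ consists of zeros of $\sigma$, and
$$L_\alpha(\mathbf U)=\sigma^+\cup\{z\ge|\sigma| \mid z\in U_e\text{ for all }e\in E\}.$$

A *plan* is a sequence $\mathcal F_0,\mathcal F_1,\dots$ of families of items, where $\mathcal F_0$ consists of all default items. *Step $k$* turns $\mathcal F_k$ into $\mathcal F_{k+1}$ by removing one item $\mu_k$ and adding finitely many new proper items, the *children* of $\mu_k$.

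**Lemma 2.** *One can assign a plan to every $\mathbf U$ so that the following hold, where $L_\alpha=L_\alpha(\mathbf U)$.*

(A) *If $\alpha$ is a child of $\mu$, then $Q_\alpha=Q_\mu$, $P_\mu\subseteq P_\alpha$ and $L_\alpha\subseteq L_\mu$.*

(B) *Let $\alpha,\beta\in\mathcal F_k$ be distinct proper items with $P_\alpha\subseteq L_\beta$ and $P_\beta\subseteq L_\alpha$. Then, possibly after exchanging them, $L_\beta\subseteq L_\alpha$ and $Q_\beta$ meets $L_\alpha$.*

(C) *Step 0 is independent of $\mathbf U$. Steps $0,\dots,k$ are computable from the sets $U_e\cap[0,k+1]$ with $e\le k+1$. We have $Q_{\mu_k}\subseteq[0,k+1]$, and the children of $\mu_k$ have $|\sigma|\le k+2$ and $E\subseteq[0,k+1]$. The family $\mathcal F_k$ has at most $2^{k+2}$ proper items.*

(D) *If $U_e=W_e$ for all $e$, then every r.e. language with at least two non-elements equals $L_\alpha$ for a proper item $\alpha$ that is never removed.*

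**Proof.** We first divide the numbers into *soft* and *hard* ones. For $z=0,1,\dots$ in turn, use up the least unused triple $\langle i,j,n\rangle$ with $i,j,n\le z$ and $z\in U_i\setminus U_j$, if there is one. Call $z$ soft if a triple with even $n$ is used, and hard otherwise. A triple can be passed over only finitely often. Hence:

(S) Every infinite set $U_i\setminus U_j$ contains infinitely many soft and infinitely many hard numbers.

A *phase* is a triple $\Pi=(\rho,H,e)$, where $\rho$ is a string, $e\le|\rho|$, and $H$ is given as an intersection of some sets $U_d$ with $d<e$. Intuitively, the phase deals with languages that begin with $\rho$ and continue inside $H$, and it tries to replace $H$ by $H\cap U_e$. The *markers* of $\Pi$ are the numbers $z\ge|\rho|$ in $H\setminus U_e$. Put
$$V_\Pi=\rho^+\cup\{z\in H\mid z\ge|\rho|\text{ and $z$ is not a hard marker of }\Pi\}.$$

Call a string *admissible* if it has at least two zeros. By induction on the length, we give each admissible $\sigma$ the following *data*:

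- a nonempty stack of phases $\Pi_0,\dots,\Pi_r$, with $\Pi_i=(\rho_i,H_i,e_i)$, $H_0=\mathbb N$ and $H_{i+1}=H_i\cap U_{e_i}$;
- a number $b(\sigma)\le|\sigma|$;
- a position $x(\sigma)<|\sigma|$.

The string is *open* in the top phase $\Pi_r$ and *closed* in the other phases of its stack.

If $\Pi$ is on the stack of $\sigma$ and $n=|\sigma|$, we define a string of length $n$, the *reserve* of $\sigma$ in $\Pi$. If $\sigma$ is open in $\Pi$, the reserve is $\sigma$. Otherwise let $c$ be greatest such that $\sigma[c]$ is open in $\Pi$. If $\Pi$ has a soft marker in $[c,n)$, let $y$ be the last one; the reserve is $(V_\Pi\setminus\{y\})[n]$. If it has none, the reserve agrees with $\sigma$ below $c$ and with $V_\Pi$ on $[c,n)$.

*Definition of the data.* A string $\rho$ that ends with its second zero has the single phase $(\rho,\mathbb N,0)$, with $b(\rho)=|\rho|$ and $x(\rho)=|\rho|-1$. Now let $\sigma$ have the data above, and let $z=|\sigma|$. The strings $\sigma0$ and $\sigma1$ inherit these data, except for the changes listed below. To *push* means to add $(\sigma0,H_r\cap U_{e_r},e_r+1)$ on top of the stack of $\sigma0$.

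1. Suppose $z\in H_r\cap U_{e_r}$. Put $x(\sigma0)=z$ and $b(\sigma0)=z+1$. If $\sigma\ne V_{\Pi_r}[z]$, push.
2. Otherwise $z$ is a marker of exactly one $\Pi_i$. Do both of the following.
   - (a) Put $b(\sigma1)=z+1$ and $x(\sigma1)=x(\eta)$, where $\eta$ is the reserve of $\sigma$ in $\Pi_i$. Delete the phases above $\Pi_i$ from the stack of $\sigma1$. If $z$ is hard, also replace $\Pi_i$ there by $(\sigma1,H_i,e_i+1)$.
   - (b) Change the data of $\sigma0$ only if $i=r$ and $z$ is soft. In that case, if $\sigma=V_{\Pi_r}[z]$, put $x(\sigma0)=z$ and $b(\sigma0)=|\rho_r|$; we call this a *reset*. If $\sigma\ne V_{\Pi_r}[z]$, put $b(\sigma0)=z+1$ and push.

Put
$$P(\sigma)=\sigma^+\cap[0,b(\sigma)),\qquad L(\sigma)=\sigma^+\cup(H_r\setminus[0,|\sigma|)).$$
Let $Q(\sigma)$ consist of $x(\sigma)$ and the first zero of $\sigma$.

Two observations follow directly from the rules. First, a string closed in $\Pi$ is not an initial segment of $V_\Pi$, because of the condition for pushing.

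Second, say that $\sigma$ *continues* $\sigma[m]$ in $\Pi$ if $\sigma[m]$ is open in $\Pi$, the string $\sigma$ agrees with $V_\Pi$ on $[m,|\sigma|)$, and this interval contains no soft marker of $\Pi$. In that case $\sigma$ has the same data as $\sigma[m]$.

*Claim 1.* Let $\Pi=(\rho,H,e)$ be a phase introduced by the rules, let $V=V_\Pi$, and let $\sigma$ be an extension of $\rho$ of length $n$.

(a) $\Pi$ is on the stack of $\sigma$ iff $\sigma^+\subseteq V$. If so, then $b(\sigma)\ge|\rho|$. If not, then $b(\sigma)>\min(\sigma^+\setminus V)$.

(b) If $\sigma$ is open in $\Pi$, then either (i) $\sigma$ continues $\sigma[b(\sigma)]$, or (ii) $\sigma$ continues $V[y]0$ for a soft marker $y$ of $\Pi$, and $b(\sigma)=|\rho|$.

(c) If $\sigma$ is closed in $\Pi$, then its reserve $\eta$ is open in $\Pi$, $\eta\ne V[n]$, and $P(\eta)\subseteq\sigma^+\subseteq\eta^+$.

(d) If $\sigma^+\subseteq V$ and $\sigma\ne V[n]$, then $x(\sigma)\in V$ and $x(\sigma)\ge|\rho|$.

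(e) Let $\sigma^+\subseteq V$, let $\sigma[m]$ be open in $\Pi$, and let $z\in[m,n)$ not be a soft marker of $\Pi$. If $x(\sigma[z+1])\ne x(\sigma[z])$, then the new value lies in $H\cap U_e$ and is at least $m$.

For (a), note that $\Pi$ is removed exactly when a 1 is appended outside $H$ or at a hard marker of $\Pi$. Until then the string of the top phase extends $\rho$, so $b\ge|\rho|$. At the position $y$ of removal, $b$ becomes $y+1$. It could fall to $y$ or less only by a reset in a phase that lay below $\Pi$. But $\sigma[y]$ was closed in any such phase, so the first observation excludes this reset.

In particular, (a) and the first observation show that $V[n]$ is open in $\Pi$.

Part (b) follows by induction. Setting $b$ to the length of the string gives (i), and a reset gives (ii). If the data are inherited unchanged, the new bit agrees with $V$ and is not at a soft marker.

For (c), let $c$ be as in the definition of the reserve. A push took place at position $c$, so $\sigma[c]\ne V[c]$. By the maximality of $c$, the string $\sigma$ has no 1 at a marker of $\Pi$ in $[c,n)$. Hence $\sigma^+\subseteq\eta^+$. Now $\eta$ continues either $V[y]0$ or $\sigma[c]$. In the first case $P(\eta)=\rho^+$, and in the second $P(\eta)\subseteq\sigma[c]^+$.

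We prove (d) by induction on $n$, for all phases at once. Let $z=n-1$. If $\sigma[z]=V[z]$, this string is open in $\Pi$, and a 0 is appended at $z\in V$. Then $x(\sigma)=z$.

Otherwise the assertion holds for $x(\sigma[z])$, so suppose the value changes. If it becomes $z$, then $z\in H\cap U_e$ or $z$ is a soft marker of $\Pi$, so $z\in V$. The only other possibility is that it is copied from the reserve of $\sigma[z]$ in a phase $\Pi'=(\rho',H',e')$ in which $\sigma[z]$ is closed. Here $\Pi'$ is $\Pi$ or lies above $\Pi$. By (c) and induction, the value lies in $V_{\Pi'}\setminus[0,|\rho'|)$, which is contained in $V\setminus[0,|\rho|)$.

For (e), if $z\notin H\cap U_e$, then the bit at $z$ is 0 and the data do not change. So $z\in H\cap U_e$. The new value is $z$, or it is copied from the reserve in a phase $(\rho',H',e')$ above $\Pi$ in which $\sigma[z]$ is closed. In the latter case $|\rho'|>m$ and $H'\subseteq H\cap U_e$, and (c) and (d) give the assertion. This proves Claim 1.

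By induction and (c), $x(\sigma)$ is always a zero of $\sigma$ other than the first. So $Q(\sigma)$ consists of two zeros of $\sigma$.

*Claim 2.* Let $\sigma\neq\tau$ be admissible strings of length $n$ with $P(\sigma)\subseteq\tau^+$, $P(\tau)\subseteq\sigma^+$ and $b(\sigma)\le b(\tau)$. Then $\tau^+\subset\sigma^+$, $L(\tau)\subseteq L(\sigma)$ and $x(\tau)\in\sigma^+$.

Let $\Pi=(\rho,H,e)$ be the top phase of $\sigma$, and let $V=V_\Pi$. The two strings agree below $b(\sigma)$, so $\tau$ extends $\rho$. Since $P(\tau)\subseteq\sigma^+\subseteq V$, Claim 1(a) shows that $\tau^+\subseteq V$ and that $\Pi$ is on the stack of $\tau$.

In case (i) of Claim 1(b), this gives $\tau^+\subset\sigma^+$ at once. In case (ii) we have $\sigma=(V\setminus\{y\})[n]$, where $y$ is the last soft marker of $\Pi$ below $n$. Suppose $y\in\tau^+$. Then $\tau[y+1]$ is open in $\Pi$ and has $b=y+1$. Any later reset belongs to a phase introduced after that, so $y\in P(\tau)$. This contradicts $P(\tau)\subseteq\sigma^+$. Thus $\tau^+\subset\sigma^+$ in both cases. As $\Pi$ is on the stack of $\tau$, we also obtain $L(\tau)\subseteq L(\sigma)$.

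Let $z=\min(\sigma^+\setminus\tau^+)$. Suppose we are in case (i), or in case (ii) with $z>y$. Then $\tau[z]$ is open in $\Pi$, and $[z,n)$ contains no soft marker of $\Pi$. Rule 1 gives $x(\tau[z+1])=z$. By Claim 1(e), $x(\tau)\in V\cap[z,n)\subseteq\sigma^+$.

There remains case (ii) with $z<y$. By Claim 1(d), $x(\tau[y])\in V\cap[0,y)$. Rule 2(b) does not change this value at $y$. By Claim 1(e), applied with $m=|\rho|$, any later value is at least $|\rho|$ and lies in $H\cap U_e$. Hence $x(\tau)\in V\setminus\{y\}$. This proves Claim 2.

*Definition of the plan.* We proceed in rounds $z=1,2,\dots$. Before round $z$, the family consists of the default items with $\max Q\ge z$, together with one item $(P(\sigma),Q(\sigma),L(\sigma))$ for each admissible $\sigma$ of length $z$. Assign a *source* in this family to each admissible $\tau$ of length $z+1$:

- if $x(\tau)=z$, it is the default item for $Q(\tau)$;
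- if $\tau$ arises by Rule 2(a), it is the item of the reserve $\eta$;
- otherwise it is the item of $\tau[z]$.

In each case the triple of $\tau$ is related to its source as required in (A). In the second case this follows from Claim 1(c), and from the fact that $\eta$ is open in $\Pi_i$ and $z\in H_i$.

If $z$ is not a marker of the top phase of $\sigma$, then the item of $\sigma$ is the source of exactly one $\tau$, and their three sets are equal. We leave this item in place and regard it as the item of $\tau$.

The remaining proper items are removed one at a time, in order of increasing $\mathrm{card}(\sigma^+)$. After them, the default items with $\max Q=z$ are removed one at a time. Ties are broken lexicographically. The children of a removed item are the items of the strings having it as source.

Property (A) has been checked. For (C), note that every round has a step, so step $k$ belongs to a round $z\le k+1$. Rounds up to $z$ use only the sets $U_e\cap[0,z]$ with $e\le z$. Round 1 only creates the item of the string $00$. Finally, the proper items of $\mathcal F_k$ were created for distinct strings of length at most $k+1$.

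Claim 2 gives (B) for items of strings of equal length. The only other case is that $\alpha$ is still to be removed in the present round, while $\beta$ is a child of an item $\mu$ removed earlier in this round. Then $\mu$ is proper. By (A), the hypothesis of (B) passes from $\alpha,\beta$ to $\alpha,\mu$. Claim 2 and the order of removal show that $L_\mu\subseteq L_\alpha$ and that $Q_\mu$ meets $L_\alpha$. By (A), the same holds for $\beta$.

To prove (D), let $L$ be an r.e. language with at least two non-elements, and suppose that (D) fails for $L$. Call a phase $(\rho,H,e)$ *true* if it is on the stack of some $L[n]$ and $L\setminus[0,|\rho|)\subseteq H$. The phase introduced at the second zero of $L$ is true. We show that every true phase $\Pi=(\rho,H,e)$ gives rise, by a replacement or a push, to a true phase with last component $e+1$.

If $L$ contains a hard marker of $\Pi$, the replacement at the least such marker does this. Otherwise $L\subseteq V_\Pi$, and by (S) the set $L$ contains only finitely many markers of $\Pi$. Let $m\ge|\rho|$ exceed them.

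Suppose $L[n]$ were open in $\Pi$ for all $n\ge m$. Two elements of $V_\Pi\setminus L$ beyond $m$ would cause a push, so $V_\Pi\setminus L$ is finite. Hence $\Pi$ has finitely many soft markers, and by (S) finitely many markers altogether. For large $n$, the item of $L[n]$ then has language $L$ and is always left in place. This contradicts our assumption.

So some $L[n]$ with $n\ge m$ is closed in $\Pi$. Let $c<n$ be greatest such that $L[c]$ is open in $\Pi$. Then $L$ contains no marker of $\Pi$ from $c$ on, and the phase pushed at $c$ is true.

We thus obtain true phases $(\rho_e,H_e,e)$ for all $e$, with $H_{e+1}\subseteq H_e$. Take $e$ with $W_e=L$. No marker of this phase lies in $L$, so its successor arises by a push, and $H_{e+1}\subseteq L$. Take $d>e$ with $W_d=\mathbb N$. The $d$-th phase has no markers, and its set $V$ equals $L$. Along $L$ it admits neither a replacement nor a push. This contradiction proves (D). □

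**Proof of Theorem 5.** Give each of the languages $\mathbb N$ and $\mathbb N\setminus\{a\}$ an index with no positive examples and with its complement as negative examples. These indices do not clash with one another. All other indices will have exactly two negative examples, so none of these languages fits them. By Lemma 1(b), it remains to provide non-clashing indices for all r.e. languages with at least two non-elements.

*Milestones.* Let $h(t)=t+8^t$. The first *stage* is $3$, and the stage after $s$ is $h(h(s))$. For a stage $s$ let $\mathbf W_s=(W_{e,s})_{e\in\mathbb N}$, and put
$$L_\alpha[s]=\begin{cases}L_\alpha(\mathbf W_s)\cap[0,s)&\text{if $\alpha$ is proper,}\\ [0,h(s))\setminus Q_\alpha&\text{if $\alpha$ is a default item.}\end{cases}$$
These finite sets increase with $s$ and avoid $Q_\alpha$.

We maintain a list $s_0<\dots<s_\ell$ of stages, called *milestones*. Here $s_0=3$ and $s_\ell$ is the present stage. Put $t_k=h(s_k)$. Then $s_k\ge k+3$ and $s_{k+1}\ge t_k+8^{t_k}$.

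For $k\ge1$, the *$k$-profile* of a stage $s>s_{k-1}$ consists of

- the sets $W_{e,s}\cap[0,t_{k-1})$ for $e<t_{k-1}$, and
- the set of proper items $\alpha\in\mathcal F_k$ such that $L_\alpha[s]$ has at least $8^{t_{k-1}}$ elements that are $\ge t_{k-1}$.

Here $\mathcal F_k$ is taken from the plan for $\mathbf W_{s_{k-1}}$.

At a new stage $s$, find the least $k$ with $1\le k\le\ell$ such that $s$ and $s_k$ have different $k$-profiles. Put $k=\ell+1$ if there is none. The new list is $s_0,\dots,s_{k-1},s$.

Thus $s_j$ and $s_k$ have the same $k$-profile whenever $1\le k\le j\le\ell$. By (C), for all $k\le j\le\ell$ the plans for $\mathbf W_{s_k}$ and $\mathbf W_{s_j}$ share steps $0,\dots,k$. From now on, $\mathcal F_k$ and $\mu_k$ refer to these common steps. We have:

(1) For $j\le\ell$, properties (A) and (B) hold for the items of $\mathcal F_0,\dots,\mathcal F_j$, with $L_\alpha[s_j]$ in place of $L_\alpha$.

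(2) If $\alpha\in\mathcal F_k$ is proper and $k\le j\le\ell$, then $L_\alpha[s_k]$ and $L_\alpha[s_j]$ agree below $t_{k-1}$.

For $k\le\ell$, call $\alpha\in\mathcal F_k$ *active at $k$* if it is a default item or belongs to the second part of the $k$-profile of $s_k$. The equality of profiles also gives:

(3) If $\alpha\in\mathcal F_k$ is active at some $j\ge k$, then it is active at $k$.

If $\alpha$ is active somewhere, let $j(\alpha)$ be the greatest $j\le\ell$ at which it is active, and put
$$R_\alpha=L_\alpha[s_{j(\alpha)}].$$
Then $R_\alpha\subseteq[0,t_{j(\alpha)})$. A default item with $j(\alpha)=k<\ell$ is the item $\mu_k$.

*Finite sets.* Let $\ell\ge1$ and $D\subseteq[0,t_{\ell-1})$. The *rank* of $D$ is the least $k$ with $D\subseteq[0,t_k)$. Note that $D\subseteq R_\alpha$ implies $j(\alpha)\ge k$. Call $D$ *served* if $D=R_\alpha$ for an item with $j(\alpha)=k$.

A *rival* of $D$ is now a proper item $\alpha\in\mathcal F_k$ such that $R_\alpha$ is defined and $P_\alpha\subseteq D\subseteq R_\alpha$. It is *low* if $j(\alpha)=k$, and *high* otherwise. By (2) and (3), a proper $\alpha\in\mathcal F_k$ is a high rival iff it is active at $k+1$ and $P_\alpha\subseteq D\subseteq L_\alpha[s_{k+1}]$. So, while $s_k$ remains a milestone, high rivals stay high and no new low rivals appear.

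By (1), the sets $L_\alpha[s_k]$ of the low rivals form a chain. So do the sets $L_\alpha[s_{k+1}]$ of the high rivals.

For a set $D$ of rank $k$ that is not served, we choose a pair $\{v,u\}$ of negative examples as follows.

*Case 1: $D$ has a low rival other than $\mu_k$.* Take the low rival $\alpha$ with the smallest set $R_\alpha$, and choose $v\in R_\alpha\setminus D$. Let $S=[s_k,t_k)$. In this case $D\cup\{v\}\subseteq[0,s_k)$.

*Case 2: otherwise.* If there are high rivals, take the one, $\beta$, with the smallest set $L_\beta[s_{k+1}]$, and let $S=L_\beta[s_{k+1}]\setminus[0,t_k)$. If there are none, let $S=[t_k,s_{k+1})$. If $R_{\mu_k}$ is defined and contains $D$, choose $v\in R_{\mu_k}\setminus D$. If not, choose $v\in S$.

In both cases $v$ exists because $D$ is not served. Now choose $u\in S\setminus\{v\}$ such that $\{v,u\}$ has not been chosen for a set of rank $k$ since stage $s_k$. Claim 4 shows that this is possible. The pair avoids $D$ and lies below $s_{k+1}$. Moreover, $u\ge s_k$ and $u$ exceeds every element of $D$.

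*The construction.* Each index is either *attached* to an item or *free*. A free index has so far enumerated exactly its positive examples.

**Stage $s$.**

1. Update the milestones, so that $s=s_\ell$. Drop the items created by former steps with numbers $\ge\ell$. Attach each index of a dropped item to that item's ancestor in $\mathcal F_\ell$.
2. For each proper item $\alpha$ active at $\ell$, and for $\alpha=\mu_\ell$ if this is a default item, create an index $i$ attached to $\alpha$. Let $G_p(i)=L_\alpha[s]$ and $G_n(i)=Q_\alpha$.
3. Consider each free index $i$, created for a set $D$ of rank $k$. If the milestone $s_k$ of that time has been removed, or if $D$ has gained a high rival, attach $i$ to the default item for $G_n(i)$.
4. If $\ell\ge1$, consider each $D\subseteq[0,t_{\ell-1})$ that is not served and has no free index. Create a free index with positive examples $D$ and with negative examples $\{v,u\}$ chosen as above.
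5. Let every index attached to an item $\alpha$ enumerate $R_\alpha$.

**End stage $s$.**

*Claim 3.* At the end of a stage, let $i$ be attached to $\alpha$. Then $R_\alpha$ is defined and is exactly the set enumerated by $i$. Also $P_\alpha\subseteq G_p(i)\subseteq R_\alpha$ and $G_n(i)=Q_\alpha$. If $\alpha$ was created at step $m$, then $G_p(i)$ contains a number $\ge t_m$.

This is clear for the indices created in instruction 2. Suppose $i$ was attached to $\alpha$ at the preceding stage, and let $j$ be the former value of $j(\alpha)$. If $j<\ell$, then $\alpha$ is not dropped, and $R_\alpha$ is unchanged or grows to $L_\alpha[s]$.

If $j\ge\ell$, let $\mu\in\mathcal F_\ell$ be $\alpha$ or its ancestor. By (1) at the preceding stage, the former set $R_\alpha$ is contained in $L_\mu[s]$. If $\mu$ is proper, this former set has at least $8^{t_{\ell-1}}$ elements $\ge t_{\ell-1}$. So $\mu$ is active at $\ell$, and $R_\mu=L_\mu[s]$. The assertions about $G_p(i)$ and $G_n(i)$ follow from (A), and from the fact that $t_0,\dots,t_{\ell-1}$ are unchanged.

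Finally, suppose a free index for $D$ is attached to the default item $\alpha$ for $\{v,u\}$. Either $j(\alpha)=\ell$, or $\alpha=\mu_{j(\alpha)}$ and $u\le j(\alpha)+1$. In both cases $u<t_{j(\alpha)}$, so $D\subseteq R_\alpha$. This proves Claim 3.

*Claim 4.* The number $u$ can always be chosen.

While $s_k$ remains a milestone, a set of rank $k$ loses a free index only by gaining a high rival. By (C), it therefore receives at most $2^{k+2}+1\le2^{s_k}$ free indices during this time.

Among the pairs chosen for rank $k$, those below $t_k$ come from Case 1, hence from subsets of $[0,s_k)$. There are at most $4^{s_k}$ of them, whereas $S$ has $8^{s_k}$ elements in Case 1. Altogether at most $4^{t_k}$ pairs are chosen for rank $k$, whereas $S$ has at least $8^{t_k}$ elements in Case 2. This proves Claim 4.

*Claim 5.* At the end of a stage, no two indices clash with respect to the sets enumerated so far.

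Two free indices cannot clash, and neither can two indices attached to the same item.

Suppose that indices attached to distinct items $\alpha$ and $\beta$ clash, where $j=j(\alpha)\le j(\beta)$. If $\beta$ was created at step $m$, Claim 3 shows that $R_\alpha$ contains a number $\ge t_m$, so $m<j$. Hence both items belong to $\mathcal F_j$.

If both are proper, then $P_\beta\subseteq L_\alpha[s_j]$, and $P_\alpha\subseteq L_\beta[s_j]$ by (2). By (1), either $Q_\beta$ meets $R_\alpha$ or $Q_\alpha$ meets $R_\beta$. So there is no clash.

If one of them is a default item, then $Q_\alpha\neq Q_\beta$. Indeed, a proper item descends from the default item with the same pair, and that item has been removed. If $\beta$ is proper, then $Q_\beta\subseteq[0,j]$, and an element of $Q_\beta\setminus Q_\alpha$ lies in $R_\alpha$. If $\beta$ is a default item, we use that $Q_\alpha\subseteq[0,t_j)$. This follows from (C) if $\alpha$ is proper or equals $\mu_j$. Otherwise $j=\ell$, and all negative examples issued so far are below $t_\ell$. So an element of $Q_\alpha\setminus Q_\beta$ lies in $R_\beta$. Again there is no clash.

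It remains to compare a free index, with set $D$ of rank $k$ and pair $\{v,u\}$, and an index $i$ attached to an item $\alpha$. Assume $G_p(i)\subseteq D\subseteq R_\alpha$. We show that $v$ or $u$ lies in $R_\alpha$.

First let $\alpha$ be proper. By Claim 3 it was created before step $k$, and $j(\alpha)\ge k$. So it is a rival of $D$. As the index is still free, $\alpha$ was a rival of the same kind when the pair was chosen. We argue about that time; $R_\alpha$ has not decreased since.

- In Case 2, a high rival contains $S$ and hence $u$. A low rival is $\mu_k$ and contains $v$.
- In Case 1, all low rivals contain $v$. Let $\gamma\ne\mu_k$ be one of them, and suppose $\alpha$ is high. By (1), the sets $L_\gamma[s_{k+1}]$ and $L_\alpha[s_{k+1}]$ are comparable. Both items are in $\mathcal F_{k+1}$, and only $\alpha$ is active at $k+1$. Hence $v\in L_\gamma[s_{k+1}]\subseteq L_\alpha[s_{k+1}]\subseteq R_\alpha$.

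Next let $\alpha$ be a default item with $Q_\alpha\ne\{v,u\}$. If Case 2 applied and $\alpha=\mu_k$, then $v\in R_\alpha$ by the choice of $v$. In all other cases both $v$ and $u$ are below $t_{j(\alpha)}$, so one of them lies in $R_\alpha$.

Finally, we exclude that $\alpha$ is the default item for $\{v,u\}$. In that case $G_n(i)=\{v,u\}$. An index created in instruction 2 has a positive example exceeding both of its negative examples, and such a number is not in $D$. So $i$ was created as a free index for a set $D'\subseteq D$. Since $u\ge s_k$, this happened after stage $s_k$, and the rank of $D'$ was not less than $k$. Hence its rank was $k$. The same pair would thus have been chosen twice for rank $k$ since stage $s_k$, which is impossible. This proves Claim 5.

Each stage is effective and creates finitely many indices. Together with the indices fixed at the outset, they form a numbering $\psi$ with recursive maps $G_p$ and $G_n$. By Claim 3 and the choice of the pairs, each language fits its own index. A clash between two final languages would be present at all large stages, so by Claim 5 there is none.

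It remains to show that no language is missing. Once $s_{k-1}$ is final, the $k$-profile can only grow, and it has finitely many possible values. By induction, every milestone reaches a final value. The profile of the final $s_k$ is the limiting profile. By (C), the final steps therefore form the plan for $\mathbf U=(W_0,W_1,\dots)$.

Let $L$ be an infinite r.e. language with at least two non-elements, and take the item $\alpha$ provided by (D). Since $L$ is infinite, $\alpha$ is active at $k$ for every large $k$, once $s_k$ is final. The index created for $\alpha$ at such a stage stays attached to $\alpha$. It enumerates $\bigcup_sL_\alpha[s]=L$.

Let $D$ be finite, and let $k$ be its final rank. Once $s_{k+1}$ is final, neither the rivals of $D$ nor the fact whether $D$ is served can change. If $D$ is served by an item $\alpha$, the index created for $\alpha$ at stage $s_k$ enumerates exactly $D$. Otherwise $D$ has an index that remains free forever.

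Hence $\mathcal L_\psi=\mathcal E$, and Lemma 1(b) completes the proof. □

**Corollary 1.** $\mathit{CTxtGEx}\subset\mathit{CInfGEx}^1\subset\mathit{CInfGEx}^2=\mathit{CInfGEx}$, *and the last type contains every indexable class. In particular,* $\mathit{InfBc}\subseteq\mathit{CInfGEx}^2$.

**Proof.** Theorems 1 and 2 give the first separation, and Theorems 3 and 5 give the second. The numbering of Theorem 5 comprises every indexable class. □

## 6 Concluding Remarks

For class comprising learning in the limit, the worst-case number of negative good examples is now known exactly in the following cases.

| Target classes | Negative examples | Reference |
|---|---|---|
| classes in *TxtEx* | 0 | [7] |
| classes in *TxtBc* | 1 | Theorems 1 and 2 |
| all indexable classes, and $\mathcal E$ itself | 2 | Theorems 3 and 5 |

In the last row, a single hypothesis space, teacher and learner serve all classes at once, and every grammar of that space is taught correctly.

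Our construction gives two negative examples to all languages with at least two non-elements. The proof of Theorem 3, however, applies the bound to an intersection that may be finite. We do not know whether the second negative example can be confined to finite languages. We have also made no attempt to keep the number of positive examples small. The third question of [7], which concerns finite identification from good informant examples, is not treated here.
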